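# ReGO: Reinforced Graph Optimization for Decentralized Bayesian Learning at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—In decentralized Bayesian learning, agents alternate local Bayesian updates with geometric averaging of their posteriors. Fixed averaging weights have two costs: information mixes at the speed of a spectral gap, and evidence held by one agent is diluted among all agents. The BayGO framework proposed to choose the weights from the disagreement between posteriors. We prove that a rule of this kind removes both costs. Under our rule, ReGO, an agent averages with at most one neighbor per round, drawn with probability exponential in their accumulated disagreement. Consider any connected undirected graph with $M$ agents and diameter $D$, and any parameter space. Every agent's time-averaged posterior reaches squared Hellinger accuracy $\epsilon$ on every agent's data distribution within $O((\epsilon^{-1}+D^2)(\Gamma+\log M))$ rounds. Here $\Gamma$ is a prior-mass complexity, at most $\log K$ for $K$ hypotheses. The rule has no tuning parameter and needs no knowledge of the network. For $K\ge M^2$ and $\epsilon\le D^{-2}$, it is minimax optimal up to a universal constant, even against a fusion center, whereas data-independent weights are slower by a factor of order $M$ in the worst case. For $K=2M$, the separation is between $\log M$ and $M$. The same principle gives a decentralized stochastic gradient method whose rate under interpolation depends on neither $M$ nor a spectral gap.**

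***Index Terms*—Bayesian learning, social learning, graph optimization, information heterogeneity, posterior contraction, minimax rates.**

## I. Introduction

Agents that hold different data can learn a common model without exchanging those data. In the Bayesian version of this task, known as non-Bayesian social learning, each agent updates a posterior distribution with a local observation. It then takes a weighted geometric mean of the posteriors in its neighborhood [2]–[5].

When the weights are fixed, the evidence of an agent is scaled by its eigenvector centrality. Centralities sum to one, so evidence held by a single unknown agent is typically weakened by a factor $M$. Moreover, the agents must wait for the weight matrix to mix, which can take long even when the graph has a small diameter.

AlShammari, Weeraddana, and Bennis [1] proposed to learn the weights along with the model. In their BayGO algorithm, an agent listens to the neighbor whose current posterior is farthest from its own. Their experiments show large gains when one agent is much better informed than the others. This raises a basic question: *how much faster can learning become when the graph is driven by disagreement?* We show that the gain is a factor of order $M$, and that a local rule of this type reaches the minimax rate of a fusion center.

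### A. Related Works

For finitely many hypotheses, the finite-time bounds of [2], [3] involve an inverse spectral gap and a centrality-weighted divergence. Countable and compact parameter spaces are treated in [4], with doubly stochastic weights and a Hellinger error averaged over the agents. Contraction rates and Bernstein–von Mises theorems are established in [5], using a mixing estimate that is polynomial in $M$. These results concern the last iterate. Ours concerns the time average, but it holds for the worst agent's distribution and involves no mixing estimate. The loss in error probability caused by decentralization is studied in [6].

Weights designed before the data arrive are considered in [3], [7]. Centrally designed weights can also attain a relaxation time of order $D^2$ if the stationary law is allowed to be nonuniform [8]. Our lower bound applies to all such designs.

Dilution can instead be countered by changing the update. One option is to amplify the likelihoods [9], which we show does not suffice when observations are correlated. Another is the min-rule [10], which attains the asymptotic rate of the best agent on a finite hypothesis set, but does not preserve conjugate families such as the Gaussians. Asymptotic rates under general aggregation rules are bounded in [11].

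Disagreement-driven communication appears in greedy gossip [12], in maximal-dissent optimization [13], and in BayGO. These rules use the *current* disagreement. The exponent in [1, Theorem 2] is itself a divergence between the current posteriors, so it does not give a learning time in terms of the model and the graph. We take the idea of information-aware selection from [1], but use none of its theorems.

The requirement of accuracy on every agent's distribution comes from collaborative learning [14]–[16]. There, a central learner reweights the agents multiplicatively and pays an overhead logarithmic in $M$. Here, the reweighting is local and acts on edges. Our proofs also use three known ideas: the gain from normalizing a geometric pool [17], Hellinger bounds based on prior mass and fractional likelihoods [18], [19], and the prior-to-posterior ratio martingale [20]. The new ingredient is a potential function that couples this ratio to data-dependent edge weights.

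### B. Contributions and Organization

- We introduce ReGO, a local rule for choosing the weights of the usual social learning recursion (**Algorithm 1**).
- We prove that the total disagreement across *every* edge is $O(\Gamma+\log M)$ (**Proposition 1**).
- We deduce posterior contraction for arbitrary parameter spaces, without a spectral gap, bounded likelihoods, or identifiability (**Theorem 1**).
- We prove that the resulting learning time is minimax optimal at high accuracy, and that data-independent weights lose a factor of order $M$ (**Theorem 2**).
- We extend the method to stochastic gradient updates (**Proposition 2**).

*Paper Organization:* Section II formulates the problem. Section III presents the algorithm and the results. Section IV evaluates the bounds on standard models, and Section V concludes. The main proofs are in the Appendix.

*Notation:* For probability densities $p,q$ with respect to a common measure, the squared Hellinger distance and the Bhattacharyya distance are
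$$h^2(p,q)=1-\int\sqrt{pq},\qquad B(p,q)=-\log\int\sqrt{pq}.$$
Both are symmetric, $h$ is a metric, and $h^2=1-e^{-B}\le B$. We write $\mu\{A\}$ for the mass that a density $\mu$ gives to a set $A$.

## II. System Model and Problem Formulation

There are $M\ge2$ agents, indexed by $\mathcal M=\{1,\dots,M\}$. They share a measurable parameter space $\Theta$ and a prior $\pi$. Beliefs are written as densities with respect to $\pi$, so the prior is the constant $1$. In round $t$, agent $i$ receives an observation $\xi_i^t$ with unknown density $f_i$, and it uses a likelihood model $l_i(\xi\mid\theta)$. In supervised learning, $\xi=(x,y)$, and the agent's unknown input distribution is absorbed into the dominating measure $d\xi$.

**Assumption 1:** The densities $f_i$ and $l_i(\cdot\mid\theta)$ are positive and finite, and $l_i$ is jointly measurable. The vectors $(\xi_1^t,\dots,\xi_M^t)$ are i.i.d. over $t$.

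We measure the difficulty of the model by
$$\Delta(\theta)=\max_{i}\log\int\frac{f_i(\xi)^2}{l_i(\xi\mid\theta)}\,d\xi,\qquad \Gamma_T=-\log\int e^{-T\Delta(\theta)}\,d\pi(\theta).\tag{1}$$
Thus $\Delta\ge0$ is the largest Rényi divergence of order two, and $\Gamma_T\ge 0$ is small when the prior gives enough mass to parameters that fit all agents. If $\pi$ is uniform on $K$ points and one of them generates the data, then $\Gamma_T\le\log K$. In general, the model need not contain the truth.

The error of a parameter, and the risk of a belief, on the data of agent $j$ are
$$H_j(\theta)=h^2\big(f_j,l_j(\cdot\mid\theta)\big),\qquad R_j(\mu)=\int H_j\,\mu\,d\pi .$$
By convexity, $R_j(\mu)$ bounds the squared Hellinger error of the predictive distribution of $\mu$. In supervised learning with a common labeling model, a bound for every $j$ gives the same bound for every mixture of the agents' input distributions. This is a Hellinger version of the prediction objective in [1].

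Let $\mu_i^t$ be the belief of agent $i$ after round $t$, and let $\bar\mu_i^T=T^{-1}\sum_{t=0}^{T-1}\mu_i^t$. An agent can sample from $\bar\mu_i^T$ by retaining one uniformly chosen past belief.

**Definition 1:** A procedure *$\epsilon$-learns a model in $T$ rounds* if, whichever $\theta^*\in\Theta$ generates the data,
$$\mathbb E\,\bar\mu_i^T\{H_j>\epsilon\}\le\tfrac14\qquad\text{for all }i,j\in\mathcal M.$$

## III. Distributed Learning With Reinforced Graph Optimization

### A. Communication and Belief Updates

The physical graph is undirected and connected, with distances $d_{ij}$ and diameter $D$. Let $\mathcal N_i$ be the set of neighbors of $i$, and let $\mathcal N_i^+=\mathcal N_i\cup\{i\}$. We keep the usual recursion
$$\nu_i^t\propto l_i(\xi_i^t\mid\cdot)^{\beta}\,\mu_i^{t-1},\qquad \mu_i^t\propto\prod_{j\in\mathcal N_i^+}(\nu_j^t)^{W_{ij}^t},\qquad\mu_i^0=1,\tag{2}$$
where $W^t$ is row-stochastic. Only the choice of $W^t$ is new.

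**Assumption 2:** One of the following holds.

(a) $\beta=1$, and every agent has at least one neighbor whose observation in a round is independent of its own.

(b) $\beta=1/2$. Observations within a round may then be arbitrarily dependent.

Case (a) covers the exact Bayesian update with independent agents.

### B. Decentralized Graph Optimization

The normalized geometric mean of two beliefs is
$$\mu=e^{B(\nu,\nu')}\sqrt{\nu\nu'}.\tag{3}$$
Pooling therefore lifts the log-density of every parameter, including the true one, above the average of the two log-densities by exactly $B(\nu,\nu')$. We reinforce each edge by this gain. An agent's own score grows when its private data predict its next observation better than its social belief does.

---

**Algorithm 1** ReGO

**Initialize** $\mu_i^0=p_i^0=1$, and $S_{ij}^0=0$ for $j\in\mathcal N_i^+$. In round $t$, every agent $i$ performs the following steps.

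1. **Local update.** With $g_i^t=l_i(\xi_i^t\mid\cdot)^\beta$, update the social belief and the private posterior:
$$z_i^t=\int g_i^t\mu_i^{t-1}d\pi,\quad \nu_i^t=\frac{g_i^t\mu_i^{t-1}}{z_i^t},\qquad u_i^t=\int g_i^tp_i^{t-1}d\pi,\quad p_i^t=\frac{g_i^tp_i^{t-1}}{u_i^t}.$$
2. **Communication.** Exchange $\nu_i^t$ with the neighbors.
3. **Reinforcement.** Set
$$S_{ij}^t=S_{ij}^{t-1}+B(\nu_i^t,\nu_j^t)\quad(j\in\mathcal N_i),\qquad S_{ii}^t=S_{ii}^{t-1}+\log\frac{u_i^t}{z_i^t}.$$
4. **Selection.** Using fresh randomness, draw $J_i^t=j\in\mathcal N_i^+$ with probability proportional to $\exp(S_{ij}^t/2)$.
5. **Pooling.** Set $\mu_i^t\propto\big(\nu_i^t\,\nu_{J_i^t}^t\big)^{1/2}$.

---

This is recursion (2) with $W_{ij}^t=\frac12\mathbf 1\{j=i\}+\frac12\mathbf 1\{j=J_i^t\}$. The messages are the same as in BayGO. The private posterior $p_i^t$ is never transmitted or pooled, and it affects only the scalar $S_{ii}^t$.

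### C. Learning Rate Analysis

The weights depend on the same observations that they weight, so arguments based on products of prescribed stochastic matrices do not apply. We use the potential
$$\Psi_t(\theta)=\sum_{i\in\mathcal M}\ \sum_{j\in\mathcal N_i^+}e^{S_{ij}^t/2}\,\mu_i^t(\theta)^{-1/2}.\tag{4}$$
In this potential, the growth of an edge weight is offset by the gain in (3).

**Proposition 1 (Disagreement budget):** Let Assumption 1 hold, let $\beta\in\{1/2,1\}$, and let $\mathcal F_t$ be the history through round $t$. For every $\theta$ with $\Delta(\theta)<\infty$,
$$\mathbb E[\Psi_t(\theta)\mid\mathcal F_{t-1}]\le e^{\Delta(\theta)/2}\,\Psi_{t-1}(\theta).\tag{5}$$
Consequently, for every $T\ge1$,
$$\mathbb E\sum_{i\in\mathcal M}\ \sum_{j\in\mathcal N_i^+}e^{S_{ij}^T/2}\le M^2e^{\Gamma_T/2}.\tag{6}$$

*Proof:* See Appendix A. □

Inequality (6) controls every edge at once, including bottlenecks and edges that are rarely selected. Two agents can therefore be compared along a shortest path. This leads to the main theorem.

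**Theorem 1:** Let Assumptions 1 and 2 hold. Fix $T\ge1$ and $\zeta\in(0,1)$, and put $\Lambda=\Gamma_T+4\log(5M/\zeta)$. With probability at least $1-\zeta$, ReGO satisfies, for all $i,j\in\mathcal M$ and all $\epsilon>0$,
$$\bar\mu_i^T\{H_j>\epsilon\}\le\Big(\frac{56}{\epsilon}+4(d_{ij}+3)^2\Big)\frac{\Lambda}{T},\tag{7}$$
$$R_j(\bar\mu_i^T)\le\big(56+4(d_{ij}+3)^2\big)\frac{\Lambda}{T}.\tag{8}$$
Both bounds hold in expectation with $\Lambda$ replaced by $\Gamma_T+4\log(14M)$.

*Proof:* See Appendix B. □

The distance enters (7) additively. Once $T$ is a large multiple of $D^2\Lambda$, the beliefs contract at squared radius $O(\Lambda/T)$, whatever the graph. In particular, a model with $K$ hypotheses and a uniform prior is $\epsilon$-learned as soon as
$$T\ge16\Big(\frac{14}{\epsilon}+(D+3)^2\Big)\big(\log K+4\log(14M)\big).\tag{9}$$
For example, two equal cliques joined by one edge have $D=3$. Every symmetric stochastic matrix on that graph has spectral gap at most $4/M$, as a test vector equal to $\pm1$ on the two cliques shows. ReGO needs only $O(\epsilon^{-1}\log(KM))$ rounds there.

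**Remark 1 (Uncertainty quantification):** If $\theta^*$ generates the data, then $\Delta(\theta^*)=0$. By (5), $\Psi_t(\theta^*)$ is a nonnegative supermartingale, with initial value at most $M^2$. Since edge scores are nonnegative, it dominates every $\mu_i^t(\theta^*)^{-1/2}$. By the maximal inequality, with probability at least $1-\zeta$, the sets $\{\theta:\mu_i^t(\theta)\ge\zeta^2/M^4\}$ contain $\theta^*$ for all agents and all rounds simultaneously.

### D. Optimality and the Value of Graph Optimization

Call a procedure *oblivious* if its beliefs have the form
$$\mu_i^t(\theta)\propto\prod_{\tau=1}^t\prod_{k=1}^M l_k(\xi_k^\tau\mid\theta)^{w_{k\tau}},\tag{10}$$
with exponents $w_{k\tau}\ge0$ that are independent of the observations and of the true parameter. The exponents may be random, and may depend on $i$, $t$, the graph, and all the likelihood models. Call the procedure *normalized* if $\sum_kw_{k\tau}\le1$ for every $\tau$.

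Unrolling (2) shows that every data-independent sequence $W^t$ gives a normalized oblivious procedure. Dropping normalization also admits amplified likelihoods, and a fusion center that multiplies all the likelihoods.

**Theorem 2:** Let $M\ge4$, $n\ge1$, and $0<\epsilon\le1/2$. There is a Gaussian model with $K=M2^n$ hypotheses and a uniform prior for which $\epsilon$-learning in $T$ rounds requires the following, on every graph.

(a) With independent agents, every procedure needs $T>n/(6000\,\epsilon)$, even if each agent sees all observations.

(b) With independent agents, every normalized oblivious procedure needs $T>Mn/(6000\,\epsilon)$.

(c) If the noises of any two agents have correlation $1/2$, every oblivious procedure needs $T>Mn/(6000\,\epsilon)$.

*Proof:* See Appendix C. □

Take $\epsilon\le D^{-2}$. By (9), ReGO learns this model in $O((n+\log M)/\epsilon)$ rounds, using $\beta=1/2$ in case (c). The worst-case learning times over models with at most $K$ hypotheses therefore compare as follows.

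| Procedure | $K\ge M^2$ | $K=2M$ |
|---|---|---|
| Any procedure | $\Omega(\epsilon^{-1}\log K)$ | $\Omega(\epsilon^{-1})$ |
| ReGO | $O(\epsilon^{-1}\log K)$ | $O(\epsilon^{-1}\log M)$ |
| Data-independent weights | $\Omega(\epsilon^{-1}M\log K)$ | $\Omega(\epsilon^{-1}M)$ |

The last row includes the fully connected and star baselines of [1], with any placement of the hub that does not depend on the truth.

### E. Reinforcement With Gradient Updates

The budget argument also applies to point estimates. Let the losses $F_i(\theta,\xi)\ge0$ be convex in $\theta\in\mathbb R^n$, with $L$-Lipschitz gradients, and let the observation vectors be i.i.d. over rounds. Assume *interpolation*: there is a $\theta^*$ with $F_i(\theta^*,\xi)=0$ for all $i$ and $\xi$. Write $\bar F_i=\mathbb E F_i(\cdot,\xi_i^t)$.

Starting from a common $\theta^0$ and zero scores, agent $i$ computes
$$\phi_i^t=\theta_i^{t-1}-\tfrac1L\nabla F_i(\theta_i^{t-1},\xi_i^t).$$
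It adds $\frac2LF_i(\theta_i^{t-1},\xi_i^t)$ to $S_{ii}$, and $\frac14\|\phi_i^t-\phi_j^t\|^2$ to $S_{ij}$ for $j\in\mathcal N_i$. It then picks $J\in\mathcal N_i^+$ with the largest score and sets $\theta_i^t=(\phi_i^t+\phi_J^t)/2$.

**Proposition 2:** For all $i,j\in\mathcal M$ and $T\ge1$,
$$\mathbb E\,\bar F_j\Big(\frac1T\sum_{t=1}^T\phi_i^t\Big)\le\big(1+(2d_{ij}+1)^2\big)\frac{L\|\theta^0-\theta^*\|^2}{T}.$$

*Proof:* See Appendix D. □

The standard guarantees for decentralized stochastic gradient descent concern the average loss and depend on a mixing parameter [21]. This bound holds for every agent's loss, and the network enters only through $d_{ij}$.

## IV. Evaluation on Standard Models

### A. Decentralized Bayesian Linear Regression

Let $y=x^{\mathsf T}\theta^*+N(0,1)$ with $\|x\|\le1$, and let $\pi=N(0,I_n)$. The agents' input distributions are arbitrary and may lie in different subspaces. All beliefs remain Gaussian, pooling averages their natural parameters, and the scores have closed forms.

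Here $\int f_i^2/l_i=\mathbb E_x\exp\big((x^{\mathsf T}(\theta-\theta^*))^2\big)$, so $\Delta(\theta)\le\|\theta-\theta^*\|^2$. A Gaussian integral gives
$$\Gamma_T\le\tfrac n2\log(1+2T)+\tfrac12\|\theta^*\|^2.$$
Theorem 1 thus gives the parametric rate $n/T$, up to logarithms, even on a subspace that only one remote agent observes.

### B. Decentralized Classification

Consider a softmax neural network with weights in $[-1,1]^n$, a uniform prior, and labels generated by some $\theta^*$ in this cube. Suppose that every logit is $G$-Lipschitz in $\theta$ for the maximum norm, uniformly over inputs, with $G\ge1$. Then $\Delta(\theta)\le2G\|\theta-\theta^*\|_\infty$. Restricting (1) to the ball of radius $1/(2GT)$ about $\theta^*$ gives
$$\Gamma_T\le1+n\log(4GT).$$
Neither convexity nor identifiability of the weights is needed. This statement concerns exact posteriors, and does not cover the variational approximation used in [1].

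### C. Finitely Many Hypotheses

Let $\pi$ be uniform on $K$ points that include the truth. Let $\Theta_1$ be the set of parameters with $H_j(\theta)>0$ for some $j$, assumed nonempty. Define
$$\Pi^*=\max_v\min_{\theta\in\Theta_1}\sum_jv_jH_j(\theta)>0,$$
where $v$ ranges over probability vectors. This is the Hellinger analogue of the rate in [2] at the best centrality vector. As noted in [1], that vector depends on the unknown truth.

For a maximizing $v$, we have $\Pi^*\mu\{\Theta_1\}\le\sum_jv_jR_j(\mu)$. Multiplying the expectation form of (8) by $T$ and letting $T\to\infty$ gives
$$\mathbb E\sum_{t\ge0}\mu_i^t\{\Theta_1\}\le\frac{\big(56+4(D+3)^2\big)\big(\log K+4\log(14M)\big)}{\Pi^*}.$$
Hence $\mu_i^t\{\Theta_1\}\to0$ almost surely. The total mass ever placed on wrong hypotheses is governed by the best centralities, although no agent estimates them.

## V. Conclusion

Choosing the communication graph from accumulated disagreement removes both the spectral gap and the dilution of evidence from decentralized Bayesian learning. At high accuracy, the usual recursion with these weights matches the minimax learning time of a fusion center, while data-independent weights lose a factor of order $M$. Our finite-time guarantees concern time-averaged beliefs on undirected graphs, and we have not shown that the $D^2$ term is necessary. Last-iterate rates, directed graphs, and variational updates remain open.

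## Appendix

Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and the observations of round $t$. The beliefs $\nu_i^t$ and the scores $S_{ij}^t$ are $\mathcal G_t$-measurable. For any belief $\mu$, Jensen's inequality gives
$$\int l_i(\xi\mid\theta)^\beta\mu(\theta)\,d\pi\le q(\xi)^\beta,\qquad q(\xi):=\int l_i(\xi\mid\theta)\mu(\theta)\,d\pi.\tag{11}$$
Since $q$ is a probability density, all normalizing constants in Algorithm 1 are almost surely positive and finite.

When proving bounds that involve $\Gamma_T$, we may assume $\Gamma_T<\infty$. We then write $\rho=e^{\Gamma_T-T\Delta}$, which is a density with respect to $\pi$. Integrals involving $\rho$ are taken over $\{\Delta<\infty\}$.

### A. Proof of Proposition 1

Put $c_{ij}^t=e^{S_{ij}^t/2}$ and $C_i^t=\sum_{j\in\mathcal N_i^+}c_{ij}^t$. Then $c_{ij}^t=c_{ji}^t$, and agent $i$ selects $j$ with probability $c_{ij}^t/C_i^t$. Fix $\theta$ and write $U_i=\nu_i^t(\theta)^{-1/2}$.

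*Pooling step.* If $J_i^t=i$, then $\mu_i^t(\theta)^{-1/2}=U_i$. If $J_i^t=j\ne i$, then (3) gives
$$\mu_i^t(\theta)^{-1/2}=e^{-B(\nu_i^t,\nu_j^t)/2}\sqrt{U_iU_j}\le\frac{c_{ij}^{t-1}}{c_{ij}^t}\cdot\frac{U_i+U_j}{2}.$$
Multiply by $C_i^t$, average over the selection, and sum over $i$. By symmetry of the edge weights,
$$\begin{aligned}\mathbb E[\Psi_t(\theta)\mid\mathcal G_t]&\le\sum_ic_{ii}^tU_i+\sum_i\sum_{j\in\mathcal N_i}c_{ij}^{t-1}\frac{U_i+U_j}2\\&=\sum_i\Big(c_{ii}^t+\sum_{j\in\mathcal N_i}c_{ij}^{t-1}\Big)U_i\\&=\sum_i\mu_i^{t-1}(\theta)^{-1/2}\bigg(c_{ii}^{t-1}\sqrt{\frac{u_i^t}{g_i^t(\theta)}}+\sum_{j\in\mathcal N_i}c_{ij}^{t-1}\sqrt{\frac{z_i^t}{g_i^t(\theta)}}\bigg).\end{aligned}\tag{12}$$

*Observation step.* By (11), each of $u_i^t$ and $z_i^t$ is at most $q(\xi_i^t)^\beta$ for some $\mathcal F_{t-1}$-measurable density $q$. By the Jensen and Cauchy–Schwarz inequalities, the conditional mean of either square root in (12) is at most
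$$\bigg(\int f_i\sqrt{\frac{q}{l_i(\cdot\mid\theta)}}\bigg)^{\beta}\le\bigg(\int q\cdot\int\frac{f_i^2}{l_i(\cdot\mid\theta)}\bigg)^{\beta/2}\le e^{\Delta(\theta)/2}.$$
This proves (5).

*Integration over $\theta$.* Since $\Psi_0\le M^2$, iteration gives $\mathbb E\,e^{-T\Delta(\theta)/2}\Psi_T(\theta)\le M^2$. Integrate against $\rho\,d\pi$ and use $e^{-T\Delta/2}=e^{-\Gamma_T/2}\rho^{1/2}$:
$$\mathbb E\sum_iC_i^T\int\Big(\frac{\mu_i^T}{\rho}\Big)^{-1/2}\rho\,d\pi\le M^2e^{\Gamma_T/2}.$$
Each integral is at least $1$, by Jensen's inequality for $x\mapsto x^{-1/2}$. This proves (6). □

### B. Proof of Theorem 1

We use two elementary inequalities.

**Lemma 1:** Let $p,q$ be positive densities.

(i) If $0\le\varphi\le1$, then $\int\varphi p\le2\int\varphi q+4h^2(p,q)$.

(ii) If $\mu\propto\sqrt{pq}$, then $h(\mu,p)\le h(p,q)$.

*Proof:* For (i), use $p\le2q+2(\sqrt p-\sqrt q)^2$ and $\int(\sqrt p-\sqrt q)^2=2h^2(p,q)$. For (ii), let $Z=\int\sqrt{pq}$. Hölder's inequality gives
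$$Z=\int(p^{3/4}q^{1/4})^{2/3}q^{1/3}\le\Big(\int p^{3/4}q^{1/4}\Big)^{2/3}.$$
Hence $\int\sqrt{\mu p}=Z^{-1/2}\int p^{3/4}q^{1/4}\ge Z$. □

Put $b=\log(5M/\zeta)$, so that $\Lambda=\Gamma_T+4b$ and $b\le\Lambda/4$. Sums and products over $t$ run from $1$ to $T$. We repeatedly use the following consequence of Markov's inequality and the union bound:

$(\ast)$ If $\mathbb Ee^{Y_j}\le1$ for each $j\in\mathcal M$, then $\max_jY_j\le b$ except with probability at most $\zeta/5$.

We will exclude at most five events, each of probability at most $\zeta/5$.

**Step 1: All scores are small.** By (6) and Markov's inequality, outside a first event of probability at most $M^2e^{-2b}\le\zeta/5$,
$$S_{ij}^T\le\Lambda\qquad\text{for all }i\in\mathcal M,\ j\in\mathcal N_i^+.\tag{13}$$

**Step 2: Beliefs at any two agents are close.** Let $X_i^t=h^2(\nu_i^t,\nu_{J_i^t}^t)$ and $A_i^t=\sum_{j\in\mathcal N_i}c_{ij}^t\le C_i^t$. Since $1-e^{-x}\le2(1-e^{-x/2})$,
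$$\mathbb E[X_i^t\mid\mathcal G_t]\le\frac{2}{C_i^t}\sum_{j\in\mathcal N_i}(c_{ij}^t-c_{ij}^{t-1})\le2\Big(1-\frac{A_i^{t-1}}{A_i^t}\Big)\le2\log\frac{A_i^t}{A_i^{t-1}}.$$
The sum over $t$ is at most $2\log(A_i^T/|\mathcal N_i|)$, which is at most $\Lambda$ under (13).

Because $e^x\le1+2x$ on $[0,1]$, the variables $\sum_t\big(X_i^t-2\mathbb E[X_i^t\mid\mathcal G_t]\big)$ satisfy the hypothesis of $(\ast)$. Outside a second event, Lemma 1(ii) therefore gives
$$\sum_th^2(\mu_i^t,\nu_i^t)\le\sum_tX_i^t\le2\Lambda+b\le\tfrac94\Lambda.$$
For every edge $\{k,k'\}$, (13) gives $\sum_th^2(\nu_k^t,\nu_{k'}^t)\le\Lambda$. Apply the triangle inequality for $h$ along a shortest path from $i$ to $j$, and then Minkowski's inequality in $t$. This yields
$$\Big(\sum_th^2(\mu_i^t,\mu_j^t)\Big)^{1/2}\le(d_{ij}+3)\sqrt\Lambda.\tag{14}$$

**Step 3: Each social belief predicts the local data.** Write $f_j^t=f_j(\xi_j^t)$ and $Q_j=\sum_t\log\big((f_j^t)^\beta/u_j^t\big)$. The private normalizers telescope, so $\prod_tu_j^t=\int\prod_tg_j^t\,d\pi$. Restrict this integral to $\{\Delta<\infty\}$, where $d\pi=e^{T\Delta-\Gamma_T}\rho\,d\pi$. Jensen's inequality for $x\mapsto1/x$ gives
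$$e^{Q_j}\le e^{\Gamma_T}\int e^{-T\Delta(\theta)}\prod_t\Big(\frac{f_j^t}{l_j(\xi_j^t\mid\theta)}\Big)^{\beta}\rho(\theta)\,d\pi.$$
The factors are independent, and each has mean at most $e^{\beta\Delta(\theta)}\le e^{\Delta(\theta)}$. Thus $\mathbb Ee^{Q_j}\le e^{\Gamma_T}$. By $(\ast)$, outside a third event, $Q_j\le\Gamma_T+b$ for all $j$.

Next define
$$r_j^t=1-\mathbb E\Big[\sqrt{z_j^t/(f_j^t)^\beta}\ \Big|\ \mathcal F_{t-1}\Big].$$
Since $(1-r)e^r\le1$, the product $\prod_te^{r_j^t}\sqrt{z_j^t/(f_j^t)^\beta}$ has mean at most $1$. Its logarithm is $\sum_tr_j^t-\frac12(Q_j+S_{jj}^T)$. By $(\ast)$, outside a fourth event,
$$\sum_tr_j^t\le\tfrac12(\Gamma_T+b+\Lambda)+b\le\Lambda\qquad\text{for all }j.\tag{15}$$

**Step 4: Each social belief contracts on the local data.** We show that
$$\sum_tR_j(\mu_j^{t-1})\le28\Lambda\qquad\text{for all }j.\tag{16}$$

Under Assumption 2(b), $\mathbb E\big[z_j^t/(f_j^t)^{1/2}\mid\mathcal F_{t-1}\big]=1-R_j(\mu_j^{t-1})$. By Jensen's inequality,
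$$1-r_j^t\le\sqrt{1-R_j(\mu_j^{t-1})}\le1-\tfrac12R_j(\mu_j^{t-1}),$$
and (16) follows from (15).

Under Assumption 2(a), fix a neighbor $k$ whose observation is independent of that of $j$. Write $\mu=\mu_j^{t-1}$, $l_\theta=l_j(\cdot\mid\theta)$, and $q=\int l_\theta\,\mu\,d\pi$. Then $r_j^t=h^2(f_j,q)$. Put
$$\alpha(\theta)=\int\sqrt{l_\theta q}\,d\xi\le1,\qquad V=\int h^2(l_\theta,q)\,\mu\,d\pi=1-\int\alpha\mu\,d\pi.$$
Condition on $\mathcal F_{t-1}$ and $\xi_k^t$. This fixes $\nu_k^t$, while $\xi_j^t$ still has density $f_j$. Let $\varphi(\xi)$ be the value of $h^2(\nu_j^t,\nu_k^t)$ when $\xi_j^t=\xi$. Since $\nu_j^t(\theta)=\mu(\theta)l_\theta(\xi)/q(\xi)$, Tonelli's theorem and the Cauchy–Schwarz inequality give
$$\int\varphi q\,d\xi=1-\int\alpha\sqrt{\mu\nu_k^t}\,d\pi\ge1-\Big(\int\alpha^2\mu\,d\pi\Big)^{1/2}\ge1-\sqrt{1-V}\ge\frac V2.$$
Lemma 1(i) now yields $V\le4\int\varphi f_j\,d\xi+8r_j^t$. The triangle inequality for $h$ gives $R_j(\mu)\le2V+2r_j^t$. Averaging over $\xi_k^t$, we obtain
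$$R_j(\mu_j^{t-1})\le8\gamma_j^t+18r_j^t,\qquad\gamma_j^t:=\mathbb E[h^2(\nu_j^t,\nu_k^t)\mid\mathcal F_{t-1}].\tag{17}$$

Finally, $\mathbb E[e^{-B(\nu_j^t,\nu_k^t)}\mid\mathcal F_{t-1}]=1-\gamma_j^t\le e^{-\gamma_j^t}$. Hence $(\ast)$ applies to $\sum_t\gamma_j^t-S_{jk}^T$. Outside a fifth event, $\sum_t\gamma_j^t\le\Lambda+b\le\frac54\Lambda$. Summing (17) and using (15) proves (16).

**Step 5: Transfer to every agent.** For $0\le\varphi\le1$ on $\Theta$, Lemma 1(i), inequality (14), and $\mu_i^0=\mu_j^0$ give
$$\sum_{t=0}^{T-1}\int\varphi\mu_i^t\,d\pi\le2\sum_{t=0}^{T-1}\int\varphi\mu_j^t\,d\pi+4(d_{ij}+3)^2\Lambda.$$
Taking $\varphi=\mathbf 1\{H_j>\epsilon\}\le H_j/\epsilon$ and using (16) proves (7). Taking $\varphi=H_j$ proves (8).

These bounds hold for every $\zeta\in(0,1)$. Integrating the tails replaces $\log(1/\zeta)$ by $1$. Since $5e<14$, the bounds in expectation follow. □

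### C. Proof of Theorem 2

*The model.* Let $\Theta=\mathcal M\times\{-1,1\}^n$ and $a=\sqrt{64\epsilon/n}$. Under $\theta=(j,s)$, agent $k$ observes
$$\xi_k^t=a_{jk}\,s+\eta_k^t,\qquad a_{jj}=a,\qquad a_{jk}=a/\sqrt M\quad(k\ne j),$$
with $\eta_k^t\sim N(0,I_n)$. In (a) and (b), the noises are independent. In (c), $\eta_k^t=(\omega_0^t+\omega_k^t)/\sqrt2$, where all the $\omega_k^t$, $0\le k\le M$, are independent standard Gaussian vectors.

Let the truth be $(j,s)$. Call $(j',s')$ *bad* if $j'\ne j$, or if $s'$ differs from $s$ in more than $n/8$ coordinates.

- If $j'\ne j$, every coordinate of agent $j$'s mean changes by at least $a/2$. The squared change is therefore at least $16\epsilon$.
- If $j'=j$ and the parameter is bad, the squared change exceeds $4a^2n/8=32\epsilon$.

Two Gaussians with identity covariance and means at distance $x$ have $h^2=1-e^{-x^2/8}$. Thus every bad parameter has $H_j\ge1-e^{-2\epsilon}>\epsilon$.

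*Reduction to one coordinate.* Suppose that $T$ does not exceed the claimed bound. Draw the truth uniformly, and fix an agent $i$ and a round $t<T$. In (a), draw $s'$ from the sign marginal of $\mu_i^t$. In (b) and (c), draw it from $\mu_i^t$ conditioned on $j'=j$.

Let $\delta$ be the fraction of coordinates in which $s'\ne s$. In all cases, the expected mass of the bad parameters is at least $\mathbb P(\delta>1/8)\ge\mathbb E\delta-1/8$. We show that each coordinate is correct with probability at most $0.62$. The expected bad mass is then at least $0.255$. Averaging over $t<T$ shows that Definition 1 fails for some truth.

*Part (a).* Reveal $j$. The total squared signal for one coordinate is $t\sum_ka_{jk}^2\le2a^2t$. The optimal test of its sign therefore succeeds with probability at most
$$\frac12+\sqrt{\frac{2a^2t}{2\pi}}\le\frac12+\sqrt{\frac{64}{6000\pi}}<0.62.$$
In this proof, $\pi$ denotes the numerical constant.

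*Parts (b) and (c).* Condition on the exponents in (10), and put $\sigma_\tau=\sum_kw_{k\tau}$. Given $j'=j$, the belief factorizes over the coordinates. For each truth, the log-odds in favor of the correct sign of coordinate $r$ is the Gaussian variable
$$X=2\sum_{\tau\le t}\sum_kw_{k\tau}a_{jk}\big(a_{jk}+s_r\eta_{k,r}^\tau\big).$$
Its mean $m_j$ satisfies
$$0\le m_j\le2a^2\sum_\tau\Big(w_{j\tau}+\frac{\sigma_\tau}M\Big),\qquad\frac1M\sum_jm_j\le\frac{4a^2}{M}\sum_\tau\sigma_\tau.\tag{18}$$
The coordinate is correct with probability $\mathbb E(1+e^{-X})^{-1}=\mathbb P(X+Y>0)$, where $Y$ is an independent standard logistic variable. The variable $X-m_j+Y$ is symmetric. If its density is at most $\kappa$, this probability is at most $\frac12+\kappa m_j$.

In (b), take $\kappa=1/4$, the maximum of the logistic density. Since $\sigma_\tau\le1$, (18) bounds the average of $\kappa m_j$ by $a^2t/M\le64/6000<0.12$.

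In (c), the case $\sigma=0$ gives $X=0$ and success probability $1/2$. Otherwise, the common noise alone gives $\operatorname{Var}X\ge2a^2\|\sigma\|_2^2/M$. We may therefore take $\kappa=\sqrt M/(2\sqrt\pi\,a\|\sigma\|_2)$. Using $\sum_\tau\sigma_\tau\le\sqrt t\,\|\sigma\|_2$ in (18), the average of $\kappa m_j$ is at most
$$2a\sqrt{\frac{t}{\pi M}}\le\frac{16}{\sqrt{6000\pi}}<0.12.$$
This completes the proof. □

### D. Proof of Proposition 2

Let $R=\|\theta^0-\theta^*\|$. A convex function $F\ge0$ with $L$-Lipschitz gradient and $F(\theta^*)=0$ satisfies [22, Theorem 2.1.5]
$$\|\nabla F(\theta)\|^2\le2LF(\theta),\qquad\langle\nabla F(\theta),\theta-\theta^*\rangle\ge F(\theta)+\frac{\|\nabla F(\theta)\|^2}{2L}.\tag{19}$$
Expanding the square and using the second inequality gives
$$\|\phi_i^t-\theta^*\|^2\le\|\theta_i^{t-1}-\theta^*\|^2-(S_{ii}^t-S_{ii}^{t-1}),\tag{20}$$
where the score increment is nonnegative.

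We claim that $S_{ij}^t+\|\theta_i^t-\theta^*\|^2\le R^2$ for all $i$ and all $j\in\mathcal N_i^+$. This holds at $t=0$. For the induction step, it suffices to treat the index $J$ with the largest score. If $J=i$, the claim follows from (20). Otherwise, the parallelogram identity gives
$$S_{iJ}^t+\|\theta_i^t-\theta^*\|^2=S_{iJ}^{t-1}+\tfrac12\|\phi_i^t-\theta^*\|^2+\tfrac12\|\phi_J^t-\theta^*\|^2\le R^2.$$
The last step uses (20), the symmetry $S_{iJ}=S_{Ji}$, and the induction hypothesis at both $i$ and $J$.

All scores are therefore at most $R^2$. Together with the first inequality in (19), this gives, for every agent $j$ and every edge $\{k,k'\}$,
$$\sum_tF_j(\theta_j^{t-1},\xi_j^t)\le\frac{LR^2}2,\qquad\sum_t\|\phi_j^t-\theta_j^{t-1}\|^2\le R^2,\qquad\sum_t\|\phi_k^t-\phi_{k'}^t\|^2\le4R^2.$$
Minkowski's inequality along a shortest path yields $\sum_t\|\phi_i^t-\theta_j^{t-1}\|^2\le(2d_{ij}+1)^2R^2$.

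By smoothness, Young's inequality, and (19) applied to $\bar F_j$, we have $\bar F_j(y)\le2\bar F_j(x)+L\|y-x\|^2$. Take $y=\phi_i^t$ and $x=\theta_j^{t-1}$, and note that $\xi_j^t$ is independent of $\theta_j^{t-1}$. Then
$$\sum_t\mathbb E\bar F_j(\phi_i^t)\le\big(1+(2d_{ij}+1)^2\big)LR^2.$$
Convexity of $\bar F_j$ finishes the proof. □

## References

[1] T. AlShammari, C. Weeraddana, and M. Bennis, "BayGO: Decentralized Bayesian learning and information-aware graph optimization framework," *IEEE Trans. Signal Process.*, vol. 72, 2024.

[2] A. Lalitha, X. Wang, O. Kilinc, Y. Lu, T. Javidi, and F. Koushanfar, "Decentralized Bayesian learning over graphs," 2019, *arXiv:1905.10466*.

[3] S. Shahrampour, A. Rakhlin, and A. Jadbabaie, "Distributed detection: Finite-time analysis and impact of network topology," *IEEE Trans. Autom. Control*, vol. 61, no. 11, 2016.

[4] A. Nedić, A. Olshevsky, and C. A. Uribe, "Distributed learning for cooperative inference," 2017, *arXiv:1704.02718*.

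[5] B. Wu and C. A. Uribe, "Frequentist guarantees of distributed (non)-Bayesian inference," 2023, *arXiv:2311.08214*.

[6] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," 2026, *arXiv:2609.07479*.

[7] P. Hu, V. Bordignon, S. Vlaski, and A. H. Sayed, "Optimal aggregation strategies for social learning over graphs," *IEEE Trans. Inf. Theory*, vol. 69, no. 9, 2023.

[8] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," *Probab. Theory Relat. Fields*, 2024.

[9] V. Bordignon, M. Kayaalp, V. Matta, and A. H. Sayed, "Social learning with non-Bayesian local updates," in *Proc. EUSIPCO*, 2023.

[10] A. Mitra, J. A. Richards, and S. Sundaram, "A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine-resilience," 2019, *arXiv:1907.03588*.

[11] S. Oukaci, P. Rodríguez Farrés, and J. Cerquides, "Non-Bayesian social learning with heterogeneous and time-varying aggregation rules," 2026, *arXiv:2610.13611*.

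[12] D. Üstebay, B. Oreshkin, M. Coates, and M. Rabbat, "Greedy gossip with eavesdropping," *IEEE Trans. Signal Process.*, vol. 58, no. 7, 2010.

[13] A. Verma, M. M. Vasconcelos, U. Mitra, and B. Touri, "Maximal dissent: A state-dependent way to agree in distributed convex optimization," *IEEE Trans. Control Netw. Syst.*, 2023.

[14] A. Blum, N. Haghtalab, A. D. Procaccia, and M. Qiao, "Collaborative PAC learning," in *Proc. NeurIPS*, 2017.

[15] J. Chen, Q. Zhang, and Y. Zhou, "Tight bounds for collaborative PAC learning via multiplicative weights," 2018, *arXiv:1805.09217*.

[16] Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee, "Optimal multi-distribution learning," 2023, *arXiv:2312.05134*.

[17] T. Heskes, "Selecting weighting factors in logarithmic opinion pools," in *Proc. NeurIPS*, 1997.

[18] S. Walker and N. L. Hjort, "On Bayesian consistency," *J. Roy. Statist. Soc. B*, vol. 63, no. 4, 2001.

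[19] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, vol. 34, no. 5, 2006.

[20] I. Waudby-Smith and A. Ramdas, "Confidence sequences for sampling without replacement," in *Proc. NeurIPS*, 2020.

[21] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

[22] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Boston, MA, USA: Kluwer, 2004.
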